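# Density Level Set Estimation on Manifolds via Hashing: The Price of Convex Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

Esfandiari, Mirrokni, and Zhong (AAAI'21) estimate density level sets in near linear time by counting samples in grid cells instead of balls. We ask whether counting in data-independent buckets still works when the data lie on an unknown $d$-dimensional $C^2$ manifold in $\mathbb R^D$. We fix $1\le d<D$ and assume a $\beta$-regular level set with $0<\beta\le1$. Exact DBSCAN then has Hausdorff error $\tilde O(n^{-1/(2\beta+d)})$.

The answer depends on the shape of the buckets. Axis-parallel grids have constant worst-case error. With $t\le n^D$ hash functions, arbitrary convex buckets, and failure probability $n^{-12D^3}$, the best worst-case error is, up to logarithmic factors,
$$n^{-1/(2\beta+d)}+(tn)^{-1/(2\beta+d+\beta(D-d)/2)}.$$
A single hash function with non-convex buckets attains the rate of exact DBSCAN in expected linear time. The lower bounds apply to classes containing a single-point level set on a locally flat manifold. The convex one rests on a sharp bound on how many sections of a convex body can have nearly maximal volume.

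## Introduction

Density-based clustering looks for the regions where the density $f$ of the data is at least a given level $\lambda$. DBSCAN (Ester et al. 1996) estimates this level set by its core points, the samples with at least $k$ samples within distance $\varepsilon$. Counting neighbors is the expensive step.

Esfandiari, Mirrokni, and Zhong (2021) replaced this step by hashing. A sample is a core point if its cell in a grid holds at least $k$ samples. For full-dimensional densities, this keeps the near-optimal error $\tilde O(n^{-1/(2\beta+D)})$. Shin, Shomorony, and Macgregor (2025) count in several shifted grids and support insertions and deletions. In both works the buckets are chosen before the data are seen, so the counters are easy to update and merge.

Exact DBSCAN also adapts to low-dimensional structure. On a $d$-dimensional manifold with $\beta\le1$, its error is $\tilde O(n^{-1/(2\beta+d)})$ (Jiang 2017). This matches the lower bound for $d$-dimensional data (Tsybakov 1997) up to logarithms. The analysis of hashing does not carry over, because cells of equal volume cut pieces of unequal volume from a manifold. This leads to our question.

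*For which bucket shapes does counting estimate a level set on an unknown manifold, and at what rate?*

**Our results.** Let $m=D-d$. The table gives worst-case Hausdorff errors, up to logarithmic factors.

| Buckets | Hash functions | Error | Proved in |
|---|---|---|---|
| Axis-parallel grid cells | any number | at least a constant | Theorem 4 |
| Best convex buckets | $t\le n^D$ | $n^{-\frac1{2\beta+d}}+(tn)^{-\frac1{2\beta+d+\beta m/2}}$ | Theorems 7 and 10 |
| Non-convex "combs" | one | at most $n^{-\frac1{2\beta+d}}$ | Theorem 13 |

Thus convex buckets need about $n^{\beta m/(4\beta+2d)}$ hash functions to match one non-convex hash function. For a curve in $\mathbb R^{21}$ with $\beta=1$ and polylogarithmic $t$, the two rates are $n^{-1/13}$ and $n^{-1/3}$. To our knowledge, Theorem 13 is the first guarantee at the intrinsic rate for counting in data-independent buckets.

These results have the following scope.

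- We assume $0<\beta\le1$, which includes the usual case of a nonzero gradient on the boundary of the level set.
- The algorithms know $d$, $\lambda$ and the regularity constants, but not the manifold. Hidden constants depend on $D$.
- The lower bounds need the class to contain a flat peak (Definition 3).
- The convex lower bound concerns failure probability $n^{-12D^3}$. The upper bounds hold for every fixed inverse polynomial failure probability.

**Techniques.** At a small scale the manifold looks like a $d$-plane. To avoid false core points, a bucket's threshold must be set according to its largest plane section. The bucket then detects the level set only if the manifold cuts it in a nearly largest section.

We prove that, for every convex body, the sections within a factor $1-\delta$ of the largest carry an $O(\delta^{m/2})$ fraction of its volume, on average over directions (Theorem 6). The reason is that two large parallel sections force a larger tilted one. This fails without convexity. The shell $\{1/2\le\|x\|\le1\}$ has the same, maximal, area on every $2$-plane within distance $1/2$ of its center. We build an approximate substitute for the shell for every $d$.

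**Other related work.** Balakrishnan et al. (2013) estimate cluster trees on manifolds, and DBSCAN++ (Jang and Jiang 2019) saves time by testing only some samples. These methods center balls at data points, so our lower bounds do not apply to them. Ball-shaped buckets are due to Andoni and Indyk (2006). We place buckets by the hard-core process of Matérn (1960).

Sections of a cube were studied by Vaaler (1979) and Ball (1986). Nazarov, Ryabogin, and Zvavitch (2014) found non-spherical convex bodies whose largest hyperplane section has the same volume in every direction. We need sections that are also stable under translation. Ilmavirta and Paternain (2019) study functions with constant line integrals. Our proof of Lemma 5 adapts the transport argument behind the theorem of Busemann (1949). Lemma 11 starts from classical Abel inversion (see Helgason 1999).

## Preliminaries

We write $B(x,r)$ for the closed Euclidean ball, $d(x,S)$ for the distance to a set, and $\mathrm{vol}_d$ for $d$-dimensional volume. The data $X$ are $n$ independent samples from a continuous density $f$ with respect to $\mathrm{vol}_d$ on $M\subset\mathbb R^D$. Fix $\beta\in(0,1]$ and positive constants $\lambda,\lambda_c,C_1,C_2,\tau,V$.

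**Assumption 1.** $M$ is a compact $d$-dimensional manifold with $\mathrm{vol}_d(M)\le V$. For each $y\in M$, with tangent space $T_y$, there is a $C^2$ map $\psi:T_y\cap B(0,\tau)\to T_y^\perp$ with $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le1/\tau$. Its graph $\{y+u+\psi(u)\}$ lies in $M$ and contains $M\cap B(y,\tau)$.

In particular, $\mathrm{vol}_d(M\cap B(y,r))=\Theta(r^d)$ for $r\le\tau$. We freely use the resulting packing and covering bounds.

**Assumption 2 ($\beta$-regularity).** The level set $L=\{x\in M: f(x)\ge\lambda\}$ is nonempty, and for $x\in M\setminus L$,
$$\min\{C_1d(x,L)^\beta,\lambda_c\}\le\lambda-f(x)\le C_2d(x,L)^\beta.$$

Let $\mathcal F$ be the class of distributions satisfying both assumptions. It is closed under rigid motions.

**Definition 3.** A *flat peak* is a member of $\mathcal F$ with $L=\{0\}$ such that $M$ coincides with $\mathbb R^d\times\{0\}$ inside $B(0,\rho)$ for some $\rho>0$.

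Flat peaks exist for every $\beta$ and $\lambda$ when the other constants are chosen suitably. Take $M$ flat near $0$ with volume slightly above $1/\lambda$, and $f(x)=\lambda-c\|x\|^\beta$.

We identify a hash function with a countable family of disjoint Borel sets, its *buckets*. The buckets need not cover $\mathbb R^D$. A *counting rule* chooses $t$ hash functions and a threshold $k_A\ge2$ for each bucket $A$, and runs Algorithm 1. These choices may be random and may depend on $n$ and $\mathcal F$, but not on $X$.

**Algorithm 1 Core Points by Counting**

```plaintext
1: Inputs: X, t hash functions, thresholds k_A
2: For each bucket A that receives a sample, compute |X ∩ A|.
3: Return the union of X ∩ A over all A with |X ∩ A| ≥ k_A.
```

The *error* is the Hausdorff distance between the output and $L$. It is infinite if the output is empty. The letters $c,C$ denote positive constants independent of $n$ and $t$, and may change between occurrences.

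## Failure of Grid Hashing

We begin with the buckets used in previous work. Its guarantees assume $d=D$, so the next theorem does not contradict them.

**Theorem 4.** Suppose $\mathcal F$ contains a flat peak. There is $r_0>0$ such that the following holds for all $n,t,\varepsilon,k$. If a rule uses $t$ axis-parallel grids of side $2\varepsilon$, with arbitrary random shifts and threshold $k$, then on some member of $\mathcal F$ its error exceeds $r_0$ with probability at least $1/3$.

*Proof.* Let $F$ be the flat peak. Choose $r_0\le\rho/5$ with $\frac{\sqrt5}2(\lambda-C_2(5r_0)^\beta)\ge\lambda$. Draw $\zeta\in[0,2\varepsilon]$ uniformly, and define
$$\Lambda_\zeta(x)=(x,\;x_1/2+\zeta,\;0,\dots,0),\qquad x\in\mathbb R^d.$$
This map multiplies volume by $\sqrt5/2$. Let $F_\zeta$ be a rigid copy of $F$ with its flat part in the image of $\Lambda_\zeta$ and its peak at $\Lambda_\zeta(3r_0e_1)$.

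If $\|x\|\le r_0$, the distance from $\Lambda_\zeta(x)$ to this peak lies in $[2r_0,5r_0]$. Hence $F_\zeta$ dominates the image under $\Lambda_\zeta$ of the restriction of $F$ to $B(0,r_0)$. We can therefore couple a sample $X$ from $F$, independent of $\zeta$, with a sample $X'$ from $F_\zeta$ so that $\Lambda_\zeta(X\cap B(0,r_0))\subseteq X'$.

Suppose the error on $X$ is at most $r_0$. Then some cell contains $k$ samples, all in $B(0,r_0)$. Their images can be separated by that grid only in coordinate $d+1$, where they span at most $\varepsilon$. With probability at least $1/2$ over $\zeta$ they share a cell, and then the error on $X'$ is at least $2r_0$. So if the rule succeeds on $F$ with probability at least $2/3$, it fails on some $F_\zeta$ with probability at least $1/3$. $\square$

## Lower Bound for Convex Buckets

### Nearly Largest Sections

Let $\mu$ be the following measure on affine $d$-planes $P=\theta+p$. The subspace $\theta$ is uniformly random, and $p$ has Lebesgue measure on $\theta^\perp$. For a bounded convex set $K$, let $s(K)=\sup_P\mathrm{vol}_d(K\cap P)$.

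We use the theorem of John (1948): after a translation, a convex body $K\subset\mathbb R^D$ satisfies $E\subseteq K\subseteq DE$ for some centered ellipsoid $E$.

**Lemma 5.** Suppose two parallel $d$-planes at distance $h$ cut a compact convex set $K$ in sections of volume at least $\sigma>0$. Suppose both sections have width at most $W$ in a common direction parallel to the planes. Then
$$s(K)\ge\sigma\sqrt{1+h^2/(4W^2)}.$$

The proof is given after the references.

**Theorem 6.** There is $C=C(D)$ such that, for every bounded convex $K\subset\mathbb R^D$ with nonempty interior and every $\delta\in(0,1/2]$,
$$\mu\{P:\mathrm{vol}_d(K\cap P)\ge(1-\delta)s(K)\}\le C\delta^{m/2}\,\frac{\mathrm{vol}_D(K)}{s(K)}.$$
The ball attains this bound up to the constant.

*Proof.* We may assume $K$ is closed. Indeed, shrinking its closure toward an interior point shows that the closure has the same value of $s$. Let John's ellipsoid $E$ have semi-axes $a_1\ge\dots\ge a_D$ along the coordinate axes.

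For a subspace $\theta$, let $b_1\ge\dots\ge b_d$ be the semi-axes of $E\cap\theta$. Eigenvalue interlacing gives $b_i\le a_i$. Every section of $K$ parallel to $\theta$ lies in a translate of $D(E\cap\theta)$. Thus
$$s(K)=\Theta(a_1\cdots a_d),\qquad \mathrm{vol}_D(K)/s(K)=\Theta(a_{d+1}\cdots a_D).$$

First we bound the measure of the directions. If some section parallel to $\theta$ has volume at least $s(K)/2$, then $b_1\cdots b_d\ge c\,a_1\cdots a_d$, so $b_d\ge c\,a_d$. Every unit vector $u\in\theta$ then has $c\,a_du\in E$, which gives
$$|u_j|\le Ca_j/a_d\qquad\text{for all }j>d.$$
A uniform unit vector of a uniform $\theta$ is uniform on the sphere. Inside the unit ball, the cone over the vectors above lies in a box of volume $C\prod_{j>d}(a_j/a_d)$. So these directions have probability at most $C\prod_{j>d}(a_j/a_d)$.

Next we bound the measure of the offsets. Sections parallel to $\theta$ have width at most $W=2Da_d$ along the shortest axis of $E\cap\theta$. If two of them, at distance $h$, have volume at least $(1-\delta)s(K)$, then Lemma 5 gives
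$$h^2/(4W^2)\le(1-\delta)^{-2}-1\le6\delta.$$
The offsets of such sections therefore have measure at most $C(\sqrt\delta\,a_d)^m$. Multiplying the two bounds proves the inequality.

For the unit ball, the section at offset $p$ has volume $(1-\|p\|^2)^{d/2}s(K)$. This gives the last claim. $\square$

### From Sections to Estimation Error

Define
$$r^*(n,t)=n^{-1/(2\beta+d)}+(tn)^{-1/(2\beta+d+\beta m/2)}.$$

**Theorem 7.** Suppose $\mathcal F$ contains a flat peak, and let $a=12D^3$. There is $c_*>0$ such that the following holds for all large $n$ and all $t\le n^D$. No counting rule with $t$ hash functions and convex buckets has error at most $c_*r^*(n,t)$ with probability at least $1-n^{-a}$ on every member of $\mathcal F$.

*Proof.* Suppose such a rule exists. Put
$$r=c_*r^*(n,t),\qquad R=4\sqrt D\,r,\qquad \delta=C_2(5R)^\beta/\lambda.$$
All three tend to zero. The constants $c,C$ below do not depend on $c_*$.

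A *test* is the flat peak moved by $x\mapsto x_0+Ox$, where $x_0\in[0,1]^D$ and the rotation $O$ are uniform. Let $P$ be the plane of its flat part. The pair $(P,x_0)$ has law $d\mu(P)\,d\mathrm{vol}_d(x_0)$, restricted to $x_0\in P\cap[0,1]^D$. Inside $B(x_0,5R)$ the test is supported on $P$, with density in $[\lambda(1-\delta),\lambda]$. By averaging, fix the buckets and thresholds so that the rule fails with probability at most $n^{-a}$ over the test and the sample.

Consider the cubes $Q\subseteq[1/4,3/4]^D$ of side $4r$ with corners in $2r\mathbb Z^D$. A *piece* is a set $K=A\cap Q$, where $A$ is a bucket, and it inherits the threshold $k_K=k_A$. Pieces are convex, have diameter at most $R$, and satisfy
$$\sum_K\mathrm{vol}_D(K)\le2^Dt.\tag{1}$$
Call $K$ *full* if $|X\cap K|\ge k_K$. Call it a *witness* if it is full and meets $B(x_0,r)$.

If the rule succeeds, some bucket reaches its threshold and has all its samples in $B(x_0,r)$. If also $x_0\in[1/3,2/3]^D$, this ball lies in one of the cubes. Therefore
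$$\Pr[\text{there is a witness}]\ge3^{-D}-n^{-a}.\tag{2}$$
A piece meeting $B(x_0,r)$ has probability mass at most $\lambda\,\mathrm{vol}_d(K\cap P)$. We now determine which pieces can account for (2).

**Thin pieces.** Let $\xi=n^{-2D-6}$. Call $K$ *fat* if it contains a ball of radius $\xi$, and *thin* otherwise. By John's theorem, a thin piece lies in a slab of width $2D\xi$. Let $\nu$ be the unit normal of the slab, and $\nu_\theta$ its projection onto $\theta$.

Sections parallel to $\theta$ have volume at most $C\min\{1,\xi/\|\nu_\theta\|\}$. Since $\Pr[\|\nu_\theta\|\le\sqrt\xi]\le C\sqrt\xi$, Fubini's theorem gives
$$\int\mathrm{vol}_d(K\cap P)^2\,d\mu(P)\le C\sqrt\xi\,\mathrm{vol}_D(K).$$
A witness contains at least two samples. By (1), the probability of a thin witness is at most $Ctn^2\sqrt\xi\le C/n$.

**Thresholds of fat pieces.** By (1), there are at most $Cn^{(2D+7)D}$ fat pieces. For such a piece, let
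$$q_K=\Pr\big[\mathrm{Bin}\big(n,\lambda(1-2\delta)s(K)\big)\ge k_K\big].$$
We claim that
$$q_K\le Cn^{-a+(2D+7)D^2}.\tag{3}$$

Let $B(o,\xi)\subseteq K$, and let $S$ be a section of volume at least $(1-\delta/2)s(K)$. Put $\eta=\delta/(2d)$, so that $\eta\ge1/n$ for large $n$. The set $S'=(1-\eta)S+\eta o$ has volume at least $(1-\delta)s(K)$, and its $\eta\xi$-neighborhood lies in $K$.

Choose a test $(x^*,O^*)$ whose plane contains $S'$, with $x^*$ at distance $3R$ from some point of $S'$. Consider the tests with
$$\|x_0-x^*\|\le\eta\xi/2,\qquad\|O-O^*\|\le\eta\xi/2.$$
They have total probability at least $c(\eta\xi)^{D^2}$. For each of them, the rigid motion $x\mapsto x_0+O(O^*)^{-1}(x-x^*)$ moves $S'$ by at most $\eta\xi$, and so carries it into $K\cap P$.

For these tests $K$ lies in $B(x_0,5R)$ and misses $B(x_0,r)$. So $K$ has mass at least $\lambda(1-2\delta)s(K)$, and the rule fails whenever $K$ is full. Hence $c(\eta\xi)^{D^2}q_K\le n^{-a}$, which proves (3).

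**Unlikely fat witnesses.** Fix a test and a fat piece $K$. If $\mathrm{vol}_d(K\cap P)\le(1-2\delta)s(K)$, then $K$ is a witness with probability at most $q_K$.

Suppose instead that $n\lambda s(K)\delta^2\le1$. Let $p'=\lambda s(K)$ and $p=(1-2\delta)p'$. Under $\mathrm{Bin}(n,p)$, the likelihood ratio of $\mathrm{Bin}(n,p')$ has second moment
$$\left(1+\frac{(p'-p)^2}{p(1-p)}\right)^n\le e^{16}.$$
By the Cauchy–Schwarz inequality, $K$ is a witness with probability at most $e^8\sqrt{q_K}$.

By (3), these two cases together contribute at most
$$Cn^{(2D+7)(D+D^2/2)-a/2}=o(1),$$
because $D\ge2$ and $a=12D^3$.

**The remaining witnesses.** By (2), with probability at least $3^{-D}/2$ some fat piece meets $B(x_0,r)$ and satisfies
$$s(K)>\frac1{n\lambda\delta^2},\qquad \mathrm{vol}_d(K\cap P)>(1-2\delta)s(K).\tag{4}$$
Since $s(K)\le Cr^d$, the first inequality gives $nr^{2\beta+d}\ge c$.

For given $K$ and $P$, the points $x_0\in P$ within distance $r$ of $K$ have volume at most $Cr^d$. By Theorem 6, the probability that $K$ meets $B(x_0,r)$ and satisfies (4) is at most
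$$Cr^d\delta^{m/2}\cdot n\delta^2\,\mathrm{vol}_D(K).$$
Summing with (1) gives $tn\,r^{2\beta+d+\beta m/2}\ge c$. The two bounds imply $r\ge c\,r^*(n,t)$, a contradiction if $c_*$ is small enough. $\square$

## Hashing Algorithms and Their Analysis

Both of our algorithms scatter copies of a *template* $Y\subseteq B(0,3)$.

**Algorithm 2 Drawing One Hash Function**

```plaintext
1: Inputs: template Y, scale ε
2: Draw a Poisson process of intensity ε^(-D) in R^D.
3: Give each point o an independent uniform rotation O.
4: Keep the points that have no other point within distance 6ε.
5: Return the buckets o + εOY, one for each kept point o.
```

The buckets are disjoint. The process can be generated lazily on the grid cubes of side $\varepsilon$ near each sample and stored in a dictionary. For fixed $D$, hashing a sample takes expected constant time, including one membership test in $Y$.

**Definition 8.** A template is *$(v,\gamma,q)$-good at scale $\varepsilon$* if, for every $M$ satisfying Assumption 1:

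1. every copy $A=o+\varepsilon OY$ has $\mathrm{vol}_d(M\cap A)\le(1+\gamma)v\varepsilon^d$;
2. for every $y\in M$, the pairs $(o,O)$ with $\|o-y\|\le2\varepsilon$ and $\mathrm{vol}_d(M\cap A)\ge(1-\gamma)v\varepsilon^d$ have measure at least $q\varepsilon^D$.

Here $o$ has Lebesgue measure and $O$ is uniform.

**Lemma 9.** Fix $a,v,C_0>0$. There are constants $H,C,r_1>0$ such that the following holds for large $n$ and $t\le n^D$. Suppose $\varepsilon\le r\le r_1$, the template is $(v,C_0r^\beta,q)$-good at scale $\varepsilon$, and
$$n\varepsilon^dr^{2\beta}\ge\log n,\qquad tq(r/\varepsilon)^d\ge H\log n.$$
Let $N=\lambda vn\varepsilon^d$. With $t$ independent hash functions from Algorithm 2 and threshold $\lceil(1-Hr^\beta)N\rceil$, the error on any member of $\mathcal F$ is at most $Cr$ with probability at least $1-n^{-a}$.

*Proof.* Take an $r$-net of $L$ of size at most $Cr^{-d}\le Cn$, and fix a net point $x$. Choose at least $c(r/\varepsilon)^d$ points $y_i\in M\cap B(x,r)$ that are more than $16\varepsilon$ apart.

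For each $i$ and each hash function, consider the event that $B(y_i,8\varepsilon)$ contains exactly one Poisson point, and that this point and its rotation satisfy condition 2 for $y_i$. These events are independent, and each has probability at least $cq$. For large $H$, one of them occurs with probability at least $1-n^{-a-2}$.

The point in question is kept, and its bucket lies in $B(x,6r)$. By Assumption 2, its expected count is at least $(1-Cr^\beta)N$. By a Chernoff bound, it misses the threshold with probability at most
$$\exp(-cH^2r^{2\beta}N)\le n^{-a-D-2}$$
for large $H$. If no net point fails, every point of $L$ is within $7r$ of a core point.

Now consider a bucket containing a point of $M$ at distance more than $H'r$ from $L$. For small $r_1$, the density on this bucket is at most $\lambda-C_1(H'-6)^\beta r^\beta$. By condition 1, its expected count is at most $(1-2Hr^\beta)N$ if the constant $H'$ is large enough. By a Chernoff bound, it reaches the threshold with probability at most $n^{-a-D-2}$.

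At most $Ct\varepsilon^{-d}\le Cn^{D+1}$ buckets meet $M$. A union bound over these buckets and the net points completes the proof. $\square$

### Balls Match the Convex Lower Bound

**Theorem 10.** Fix $a>0$. For large $n$ and $t\le n^D$, there is a counting rule with $t$ hash functions and ball-shaped buckets with the following property. On every member of $\mathcal F$, with probability at least $1-n^{-a}$, its error is
$$O\left(\Big(\frac{\log n}n\Big)^{\frac1{2\beta+d}}+\Big(\frac{\log^2n}{tn}\Big)^{\frac1{2\beta+d+\beta m/2}}\right).$$

*Proof.* Let $Y=B(0,1)$, let $v$ be the volume of the unit $d$-ball, and suppose $\varepsilon\le r$. If a copy $A$ meets $M$ at $y$, then $M\cap A$ is a graph of slope $O(\varepsilon)$ over part of a disc of radius $\varepsilon$ in $T_y$. This gives condition 1 with $\gamma=O(\varepsilon)=O(r^\beta)$.

For condition 2, take $o=y+u+p$ with $u\in T_y$, $p\in T_y^\perp$, $\|u\|\le\varepsilon$ and $\|p\|\le r^{\beta/2}\varepsilon$. The ball contains the graph over a disc of squared radius
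$$\varepsilon^2-(r^{\beta/2}\varepsilon+C\varepsilon^2)^2\ge(1-Cr^\beta)\varepsilon^2.$$
So $Y$ is $(v,Cr^\beta,cr^{\beta m/2})$-good.

Set $\varepsilon^d=\log n/(nr^{2\beta})$. The hypotheses of Lemma 9 hold once $nr^{2\beta+d}\ge\log n$ and $tn\,r^{2\beta+d+\beta m/2}\ge C\log^2n$. $\square$

### Removal of the Ambient Dimension

Balls lose because $q$ tends to zero with $r$. To make $q$ constant, we first construct a nonnegative weight whose plane integrals are exactly maximal on an open set of planes. We then turn the weight into a set.

Write points as $(x,z)\in\mathbb R^d\times\mathbb R^m$, and let $\Sigma_h=\{\|x\|\le2,\ \|z\|\le2h\}$.

**Lemma 11.** There is $v>0$ such that, for every sufficiently small $h>0$, some Lipschitz function $w:\mathbb R^D\to[0,1]$ supported in $\Sigma_h$ satisfies:

1. $\int_Pw\le v$ for every $d$-plane $P$;
2. $\int_Pw=v$ for every graph $P=\{z=p+Ux\}$ with $\|p\|+2\|U\|\le h$.

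*Proof.* For a smooth function $g$ vanishing on $[2,\infty)$, define
$$I_jg(u)=\int_{\mathbb R^j}g(u+\|y\|^2)\,dy.$$
Then $I_jI_l=I_{j+l}$, and polar coordinates give $I_2(-g'/\pi)=g$. Fix such a $g$ with $g=1$ on $(-\infty,1]$, and put
$$\kappa=I_d\big((-1/\pi)^dg^{(d)}\big).$$
The function $\kappa$ is smooth, vanishes on $[2,\infty)$, and satisfies $I_d\kappa=g$. Hence $\kappa(\|x\|^2+\|z\|^2)$ has integral $1$ over every $d$-plane within distance $1$ of the origin.

Since $\kappa$ may be negative, we add a correction. Let $\phi$ be a smooth probability density on $\mathbb R^d$ that is positive exactly on $\{\|x\|<2\}$. Define
$$\Phi(x,z)=\kappa(\|x\|^2+\|z\|^2)+\phi(x)-\kappa(\|x\|^2).$$
The correction depends only on $x$ and has integral zero over $\mathbb R^d$. It therefore has integral zero over every graph $z=p+Ux$, because the Jacobian is constant. So $\int_P\Phi=1$ for every such graph with $\|p\|\le1$.

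If $\|x\|^2\ge2$, then $\Phi=\phi\ge0$. Otherwise $\Phi=\phi(x)+O(\|z\|^2)$, with $\phi$ bounded away from zero. Thus there is $h_0\in(0,1]$ such that $\Phi\ge0$ whenever $\|z\|\le h_0$. Let $v=1/\sup|\Phi|$, and for $h\le h_0/4$ put
$$w(x,z)=v\,\Phi(x,z)\,\min\{1,(2-\|z\|/h)_+\}.$$
On the planes in item 2 we have $w=v\Phi$, which proves that item.

Call a plane *steep* if one of its unit directions has a $z$-component of length at least $h_0/10$. A steep plane meets $\Sigma_h$ in volume $O(h/h_0)$, which is at most $v$ for small $h$.

Any other plane is a graph with $\|U\|\le h_0/8$. If it meets $\Sigma_h$, then $\|z\|\le2h+h_0/2\le h_0$ on its part over $\|x\|\le2$. So $w\le v\Phi$ on the plane, and item 1 follows. $\square$

Fix a small $h$. The *comb* at scale $\varepsilon$ is the template
$$Y_\varepsilon=\{(x,z):\mathrm{frac}(x_1/\varepsilon)<w(x,z)\}.$$
It consists of thin parallel teeth that locally fill a fraction $w$ of space.

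**Lemma 12.** For a small constant $h$ and all sufficiently small $\varepsilon$, the comb $Y_\varepsilon$ is $(v,C\varepsilon,c)$-good at scale $\varepsilon$.

The proof is given after the references.

**Theorem 13.** Fix $a>0$. For large $n$, there is a counting rule with one hash function whose error on every member of $\mathcal F$ is
$$O\big((\log^2n/n)^{1/(2\beta+d)}\big)$$
with probability at least $1-n^{-a}$. It runs in expected time $O(n)$, counting real arithmetic and evaluations of the fixed function $w$ as unit operations. With $\lceil\log n\rceil$ hash functions, the error is $O\big((\log n/n)^{1/(2\beta+d)}\big)$.

*Proof.* Use the comb with $\varepsilon^d=\log n/(nr^{2\beta})$. If $\varepsilon\le r\le1$, then $C\varepsilon\le Cr^\beta$ because $\beta\le1$. By Lemma 12, the hypotheses of Lemma 9 hold once $nr^{2\beta+d}\ge\log n$ and $tn\,r^{2\beta+d}\ge C\log^2n$. Take $t=1$ or $t=\lceil\log n\rceil$. The running time follows from the lazy implementation of Algorithm 2. $\square$

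## Conclusion

For $\beta\le1$, counting in data-independent buckets can match the rate of exact DBSCAN on an unknown manifold, up to logarithms. At the confidence level of Theorem 7, convex buckets can do so only with polynomially many hash functions, and balls give the best trade-off up to logarithms.

We have not determined the convex rate at constant failure probability, or the best rate for $\beta>1$. Our constants grow quickly with $D$, and we make no claim of a practical speedup.

## References

Andoni, A.; and Indyk, P. 2006. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*.

Balakrishnan, S.; Narayanan, S.; Rinaldo, A.; Singh, A.; and Wasserman, L. 2013. Cluster trees on manifolds. In *NIPS*.

Ball, K. 1986. Cube slicing in $\mathbb R^n$. *Proc. Amer. Math. Soc.* 97.

Busemann, H. 1949. A theorem on convex bodies of the Brunn–Minkowski type. *Proc. Natl. Acad. Sci. USA* 35.

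Esfandiari, H.; Mirrokni, V.; and Zhong, P. 2021. Almost linear time density level set estimation via DBSCAN. In *AAAI*.

Ester, M.; Kriegel, H.-P.; Sander, J.; and Xu, X. 1996. A density-based algorithm for discovering clusters in large spatial databases with noise. In *KDD*.

Helgason, S. 1999. *The Radon Transform*. Second edition. Birkhäuser.

Ilmavirta, J.; and Paternain, G. P. 2019. Functions of constant geodesic X-ray transform. *Inverse Problems* 35.

Jang, J.; and Jiang, H. 2019. DBSCAN++: Towards fast and scalable density clustering. In *ICML*.

Jiang, H. 2017. Density level set estimation on manifolds with DBSCAN. In *ICML*.

John, F. 1948. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*.

Matérn, B. 1960. *Spatial Variation*. Meddelanden från Statens Skogsforskningsinstitut 49.

Nazarov, F.; Ryabogin, D.; and Zvavitch, A. 2014. An asymmetric convex body with maximal sections of constant volume. *J. Amer. Math. Soc.* 27.

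Shin, S.; Shomorony, I.; and Macgregor, P. 2025. Dynamic DBSCAN with Euler tour sequences. In *AISTATS*.

Tsybakov, A. B. 1997. On nonparametric estimation of density level sets. *Ann. Statist.* 25.

Vaaler, J. D. 1979. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83.

## Missing Details of Section: Lower Bound for Convex Buckets

*Proof of Lemma 5.* Assume $h>0$. In the affine span of the two planes, take orthonormal coordinates $(x,y,\zeta)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R$. Choose them so that the planes are $\zeta=0$ and $\zeta=h$, and $x$ is the direction of bounded width. After translating and reflecting $x$, the centroids of the sections have $x$-coordinates $0$ and $\ell\ge0$. Define
$$F(x,z)=\mathrm{vol}_{d-1}\{y:(x+\ell z,\,y,\,hz)\in K\}.$$
For $d=1$ this is the indicator of a convex set. In all cases $F$ is log-concave, by the Brunn–Minkowski inequality.

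For $i\in\{0,1\}$, the function $F(\cdot,i)$ has integral $\sigma_i\ge\sigma$, mean zero, and support in $[-W,W]$. Let $u_i:(0,1)\to(-W,W)$ be the quantile function of $F(\cdot,i)/\sigma_i$. A log-concave function is positive and continuous in the interior of its support. So $u_i$ is $C^1$ and
$$F(u_i,i)\,u_i'=\sigma_i.$$
Put $\Delta=u_1-u_0$ and $b=1/(2W)$. Then $\int_0^1\Delta=0$ and $|b\Delta|<1$.

For $q\in(0,1)$, the line $z=1/2+bx$ crosses the segment from $(u_0(q),0)$ to $(u_1(q),1)$ at
$$z=\frac{1/2+bu_0}{1-b\Delta}\in(0,1),\qquad x=(1-z)u_0+zu_1.$$
Differentiating in $q$ and using $z'=bx'$ gives
$$(1-b\Delta)\,x'=(1-z)u_0'+zu_1'>0.$$
By log-concavity and the weighted AM–GM inequality,
$$F(x,z)\ge\frac{\sigma}{(u_0')^{1-z}(u_1')^{z}}\ge\frac{\sigma}{(1-b\Delta)\,x'}.$$
Consequently,
$$\int F(x,1/2+bx)\,dx\ge\sigma\int_0^1\frac{dq}{1-b\Delta}\ge\sigma\int_0^1(1+b\Delta)\,dq=\sigma.$$

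The line corresponds to the $d$-plane $\{(x+\ell z,y,hz):z=1/2+bx\}$. The volume of its section is the integral on the left multiplied by $\sqrt{(1+\ell b)^2+h^2b^2}$. This factor is at least $\sqrt{1+h^2/(4W^2)}$. $\square$

## Missing Details of Section: Hashing Algorithms and Their Analysis

*Proof of Lemma 12.* Fix a copy of the comb. Move and rescale space so that the copy is $Y_\varepsilon$ itself, and let $M'$ be the image of $M$. We may assume that $M'$ contains a point $y\in B(0,3)$. Let $T$ be the tangent space at $y$, and let $P=y+T$.

By Assumption 1, $M'\cap B(0,3)$ lies in the graph
$$G(u)=y+u+\psi(u),\qquad u\in T,\ \|u\|\le6,$$
where now $\|\psi\|,\|\nabla\psi\|=O(\varepsilon)$. Thus $\mathrm{vol}_d(M'\cap Y_\varepsilon)$ is $1+O(\varepsilon)$ times the measure of $\{u:G(u)\in Y_\varepsilon\}$.

Suppose $P$ is steep, as defined in the proof of Lemma 11. For small $\varepsilon$, the condition $G(u)\in Y_\varepsilon$ forces the $z$-component of $y+u$ to have length at most $3h$. Such $u$ have measure $O(h/h_0)$. We fix $h$ small enough that this is at most $v/2$.

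Suppose $P$ is not steep. Then $T$ contains a unit vector $e$ whose $x_1$-component is some $\alpha\ge1/2$. Along each line in $T$ parallel to $e$, the $x_1$-coordinate of $G$ has derivative $\alpha+O(\varepsilon)$. We can therefore parametrize the line by $x_1$, and $w\circ G$ is an $O(1)$-Lipschitz function of this parameter.

On each full period of length $\varepsilon$, the set where $\mathrm{frac}(x_1/\varepsilon)<w\circ G$ has length $\int w\circ G\,dx_1+O(\varepsilon^2)$. There are $O(1/\varepsilon)$ full periods and at most two partial ones. Summing, changing variables back, and integrating over the lines gives
$$\mathrm{vol}_d(M'\cap Y_\varepsilon)=\int w(G(u))\,du+O(\varepsilon)=\int_Pw+O(\varepsilon).\tag{5}$$
Together with item 1 of Lemma 11, the two cases prove condition 1.

For condition 2, fix a point of $M$. Take $o$ within $\varepsilon h/4$ of it, so that its image $y$ satisfies $\|y\|\le h/4$. Take $O$ so that $T$ is the graph of a linear map $U$ with $\|U\|\le h/4$. These pairs $(o,O)$ have measure at least $c\varepsilon^D$. For each of them, $P=\{z=p+Ux\}$ is not steep and satisfies $\|p\|+2\|U\|\le h$. By (5) and item 2 of Lemma 11, $\mathrm{vol}_d(M'\cap Y_\varepsilon)\ge(1-C\varepsilon)v$. $\square$
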